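# A SHORT PROOF OF EXISTENCE AND CONVERGENCE FOR THE APPROXIMATE CONTINUOUS NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Alvarez and Pérez on the system

$$\nabla^2 f(u(t),\epsilon(t))\dot u(t)+\dot\epsilon(t)\frac{\partial^2 f}{\partial\epsilon\partial x}(u(t),\epsilon(t))+\nabla f(u(t),\epsilon(t))=0$$

in a real Hilbert space. The functions $f(\cdot,\epsilon)$ are closed, strongly convex with parameter $\beta(\epsilon)$, and have a common open domain. The parametrization $\epsilon(t)$ is differentiable and tends to $0$. Each point of the domain starts a unique global trajectory, whose distance to the minimizer of $f(\cdot,\epsilon(t))$ is $O(e^{-t}/\beta(\epsilon(t)))$. The trajectory therefore converges if these minimizers converge and $e^t\beta(\epsilon(t))\to+\infty$. The proof uses no implicit function theorem, no fixed point theorem and no compactness. In place of the original hypothesis $f\in C^2$, it only requires $\nabla f$ to be Fréchet differentiable in $(x,\epsilon)$.

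**Key words.** Convex minimization, continuous Newton method, parametric approximation, strong convexity, optimal trajectory.

**AMS subject classifications.** 34G20, 34A12, 90C25, 90C31

**1. Introduction.** Penalty, barrier and viscosity methods replace a convex minimization problem on a real Hilbert space $H$ by a family of problems

$$(P^\epsilon)\qquad \min\{f(x,\epsilon):x\in H\},$$

whose solutions $x(\epsilon)$ are to be followed as $\epsilon\to0$. For this purpose Alvarez and Pérez [1] introduced the *Approximate Continuous Newton method*

$$(ACN)\qquad \nabla^2 f(u(t),\epsilon(t))\dot u(t)+\dot\epsilon(t)\frac{\partial^2 f}{\partial\epsilon\partial x}(u(t),\epsilon(t))+\nabla f(u(t),\epsilon(t))=0 .$$

Their main result [1, Theorem 4.1] concerns $C^2$ families of closed, strongly convex functions with a common open domain. It asserts that (ACN) has a unique global solution for each initial point in that domain, and it bounds the distance from this solution to $x(\epsilon(t))$.

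As observed in [1], the quantity $e^t\nabla f(u(t),\epsilon(t))$ is constant along solutions. This identifies the only possible solution as a curve of minimizers, and uniqueness and the distance estimate follow quickly. We keep this part of their argument. The substance of the theorem is that the curve exists and is differentiable. In [1] this rests on three quoted results: the existence of minimizers for strongly convex functions, the Lax–Milgram theorem to invert the Hessian, and the implicit function theorem in Hilbert space.

Here a single minimizing sequence argument (§2) supplies both the curve and a candidate for its velocity. One monotonicity inequality then shows that the candidate is the derivative (§3). There is no nonlinear iteration, no local branch to identify with the global curve, and no preliminary continuity or Lipschitz estimate. The simplification lies in removing the quoted theorems rather than in shortening the few lines that quote them. We assume only the completeness of $H$ and elementary differential calculus.

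Let us mention the closest related work. Fazlyab, Paternain, Preciado and Ribeiro [3, Proposition 1] obtain exponential tracking for a system of the same form with a uniform convexity parameter. Hoang and Ramm [5] prove global existence for a related regularized Newton equation, using a surjectivity theorem for monotone operators, the inverse function theorem and the Cauchy–Lipschitz theorem. For implicit functions without $C^1$ hypotheses see Hurwicz and Richter [6]. Petrulionyte, Mairal and Arbel [7, Theorem 2.1] differentiate a parametric minimizer in Hilbert space by verifying a candidate derivative, as we do. They need only Hadamard differentiability of the gradient, but they assume finite-valued functions and a locally uniform convexity parameter. Neither of these two assumptions is available in [1] (see Example 1).

We avoid uniformity by cutting the error down to a bounded vector, which convexity permits. This device is known in statistics, and our inequality (8) is a gradient form of the argument in Hjort and Pollard [4, Lemma 2]. The contribution of this note is to use it to obtain the whole theorem of [1] from first principles.

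**2. Preliminaries.**

**2.1. Basic assumptions.** Derivatives are taken in the Fréchet sense, and are one-sided at the endpoint of an interval. Let $g:H\to\mathbb R\cup\{+\infty\}$ be a proper convex function which is differentiable on its open domain $\Omega$. It is *strongly convex with parameter* $\mu>0$ if

$$(1)\qquad g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle+\frac\mu2|y-x|^2\qquad(x,y\in\Omega).$$

Exchanging $x$ and $y$ and adding gives

$$(2)\qquad \langle\nabla g(x)-\nabla g(y),x-y\rangle\ge\mu|x-y|^2\qquad(x,y\in\Omega).$$

We fix a nonempty open set $\Omega\subset H$ and make the following assumptions.

$(A_1)$ For each $\epsilon\in(0,\epsilon_0]$, the function $f(\cdot,\epsilon)$ is closed (that is, lower semicontinuous) and convex with domain $\Omega$. It is differentiable on $\Omega$ and strongly convex with parameter $\beta(\epsilon)>0$.

$(A_2)$ The map $(x,\epsilon)\mapsto\nabla f(x,\epsilon)$ is differentiable on $\Omega\times(0,\epsilon_0]$.

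$(A_3)$ The parametrization $\epsilon:[0,+\infty)\to(0,\epsilon_0]$ is differentiable, with $\epsilon(0)=\epsilon_0$ and $\epsilon(t)\to0$ as $t\to+\infty$.

These hold in the setting of [1, Theorem 4.1], where $f\in C^2(\Omega\times(0,\epsilon_0];\mathbb R)$. No regularity of $\beta(\cdot)$ is assumed. A *solution* of (ACN) is a differentiable curve in $\Omega$ which satisfies the equation at every time.

**2.2. Minimizers of strongly convex functions.** The following lemma and its proof are classical.

**LEMMA 2.1.** *Let $g$ be closed, proper and convex, differentiable on its open domain $\Omega$, and strongly convex with parameter $\mu$. Then $g$ has a minimizer $z$, which is the only zero of $\nabla g$, and*

$$(3)\qquad \mu|x-z|\le|\nabla g(x)|\qquad(x\in\Omega).$$

*Proof.* The right side of (1) is bounded below in $y$, so $\inf g$ is finite. Write (1) at the midpoint of $x,y\in\Omega$, once towards $x$ and once towards $y$, and add:

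$$\frac\mu4|x-y|^2\le g(x)+g(y)-2g\Big(\frac{x+y}2\Big)\le g(x)+g(y)-2\inf g .$$

A minimizing sequence is therefore Cauchy, and its limit $z$ is a minimizer because $g$ is closed. Since $z$ lies in the open set $\Omega$, we have $\nabla g(z)=0$. Now (2) with $y=z$ gives (3), which excludes any other zero. $\square$

**3. Existence and asymptotic behavior of the trajectories.** By Lemma 2.1, each problem $(P^\epsilon)$ has a unique solution $x(\epsilon)$, and $\nabla f(x(\epsilon),\epsilon)=0$.

**THEOREM 3.1.** *Assume $(A_1)$–$(A_3)$ and let $u_0\in\Omega$.*

(i) *There is exactly one solution $u:[0,+\infty)\to\Omega$ of (ACN) with $u(0)=u_0$. For all $t\ge0$,*

$$(4)\qquad |u(t)-x(\epsilon(t))|\le|\nabla f(u_0,\epsilon_0)|\,\frac{e^{-t}}{\beta(\epsilon(t))}.$$

(ii) *If moreover $x(\epsilon)\to\hat x$ in norm as $\epsilon\to0$, and $e^t\beta(\epsilon(t))\to+\infty$, then $u(t)\to\hat x$ in norm as $t\to+\infty$.*

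Under hypothesis $(H_3)$ of [1], the limit $\hat x$ exists and solves the original minimization problem. Thus Theorem 3.1 contains [1, Theorem 4.1].

*Proof.* Put $p:=\nabla f(u_0,\epsilon_0)$ and

$$G(x,t):=e^t\nabla f(x,\epsilon(t))-p .$$

The map $G$ is differentiable, and (ACN) multiplied by $e^t$ reads

$$(5)\qquad \partial_xG(u(t),t)\,\dot u(t)+\partial_tG(u(t),t)=0 .$$

Also, $G(\cdot,t)$ is the gradient of $e^tf(\cdot,\epsilon(t))-\langle p,\cdot\rangle$, to which Lemma 2.1 applies with parameter $\mu(t):=e^t\beta(\epsilon(t))$. Define $u(t)$ to be the unique zero of $G(\cdot,t)$. Then $u(0)=u_0$.

*Uniqueness and convergence.* By (5) and the chain rule, $G$ is constant along any solution. Since $G(u_0,0)=0$, a solution starting at $u_0$ must coincide with $u$. Next, $G(x(\epsilon(t)),t)=-p$, so (3) gives $\mu(t)|x(\epsilon(t))-u(t)|\le|p|$. This is (4), and (ii) follows by the triangle inequality.

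*Existence.* It remains to show that $u$ is differentiable and satisfies (5). Fix $t\ge0$ and set

$$A:=\partial_xG(u(t),t),\qquad b:=\partial_tG(u(t),t).$$

The bounded operator $A$ is a second derivative, hence symmetric [2, (8.12.2)]. Taking $x=u(t)+sw$ and $y=u(t)$ in (2), dividing by $s^2$ and letting $s\to0$, we get

$$(6)\qquad \langle Aw,w\rangle\ge\mu(t)|w|^2\qquad(w\in H).$$

So Lemma 2.1 applies to the quadratic function $v\mapsto\frac12\langle Av,v\rangle+\langle b,v\rangle$, and yields a vector $v$ with $Av+b=0$. We show that $\dot u(t)=v$, which proves (5).

For $h\ne0$ with $t+h\ge0$, define the error $r$, its truncation $w$ and a test point $y$ by

$$r:=\frac{u(t+h)-u(t)}h-v,\qquad w:=\frac r{\max\{1,|r|\}},\qquad y:=u(t)+h(v+w).$$

Since $|w|\le1$, we have $y-u(t)=O(h)$. Hence $y\in\Omega$ for small $h$, and the differentiability of $G$ at its zero $(u(t),t)$ gives

$$(7)\qquad \frac1hG(y,t+h)=A(v+w)+b+o(1)=Aw+o(1)\qquad(h\to0).$$

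On the other hand,

$$(8)\qquad \Big\langle\frac1hG(y,t+h),\,w\Big\rangle\le0 .$$

Indeed, if $|r|\le1$ then $y=u(t+h)$ and the left side vanishes. Otherwise $u(t+h)-y=(|r|-1)hw$ is a positive multiple of $w/h$, while (2) gives $\langle G(y,t+h),u(t+h)-y\rangle\le0$.

Combining (6), (7) and (8),

$$\mu(t)|w|^2\le\langle Aw,w\rangle\le o(1)\,|w| .$$

Thus $|w|=\min\{1,|r|\}\to0$, and so $r\to0$. $\square$

**REMARK.** When $f\in C^2$ and $\epsilon(\cdot)\in C^1$, the trajectory is of class $C^1$. To see this, write $A_s,b_s$ for the values of $A,b$ at time $s$, which now depend continuously on $s$. For $s$ near $t$, (6) gives $\langle A_sw,w\rangle\ge\frac12\mu(t)|w|^2$, whence

$$\tfrac12\mu(t)|\dot u(s)-\dot u(t)|\le|A_s(\dot u(s)-\dot u(t))|=|b_s+A_s\dot u(t)|\to0\qquad(s\to t).$$

In this case uniqueness also holds among locally absolutely continuous curves in $\Omega$ which satisfy (ACN) almost everywhere. Indeed, $G$ is locally Lipschitz, so along such a curve it is locally absolutely continuous with zero derivative almost everywhere, hence constant.

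**REMARK.** If $\beta(\cdot)$ is locally bounded away from $0$, the truncation can be dropped, because (3) alone gives

$$|u(t+h)-u(t)-hv|\le\frac{|G(u(t)+hv,t+h)|}{\mu(t+h)}=o(|h|).$$

Uniqueness, the estimate (4) and differentiability are then three instances of (3). It is evaluated on a solution, on the optimal path and on the tangent line, respectively. The truncation covers the general case because it uses the value of the convexity parameter only at time $t$.

EXAMPLE 1. *A smooth family with no locally uniform parameter.*

Let $H=\Omega=\mathbb R$ and $0<c<\epsilon_0$. Define $f$ by $f(0,\epsilon)=\partial_xf(0,\epsilon)=0$ and

$$\partial_x^2f(x,\epsilon)=(\epsilon-c)^2+e^{-(\epsilon-c)^2x^2}.$$

Then $f\in C^\infty$ and $(A_1)$, $(A_2)$ hold. The largest admissible $\beta(\epsilon)$ equals $1$ at $\epsilon=c$ and $(\epsilon-c)^2$ elsewhere. So the hypotheses of [1, Theorem 4.1] do not provide a positive lower bound for $\beta$ near $c$, while the proof of Theorem 3.1 applies unchanged.
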